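# A cube law for tracking curves in clutter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

How much freedom can a contour model have before clutter makes it impossible to track? We study this for a curve with any Gaussian prior of bounded variance on shape and motion, observed along fixed normals in independent Poisson clutter of density $\lambda$. The best attainable error is bounded above and below using a *clutter-free* Kalman filter, whose measurement variance at resolution $\tau$ is about $\lambda\tau^3$. Suppose that the clutter is dense, and that the Kalman prediction and smoothing variances are comparable and grow no faster than a power below $2/3$ of the measurement variance. Then the bounds agree up to constants, and a short cascade of Kalman filters attains them in any dimension. For a Fourier shape-space with weakly damped second-order dynamics, the bounds give, up to constants, the largest number of degrees of freedom that can be tracked.

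## 1 Tracking flexible curves in dense clutter

This paper asks how specific a model of shape and motion must be if a curve is to be tracked through clutter of a given density. The question concerns the data rather than any one algorithm. It applies in particular to the exact Bayesian filter, which the CONDENSATION algorithm (Isard and Blake, 1998) approximates.

### 1.1 Restricting shape and motion

Isard and Blake confine their curves to low-dimensional shape-spaces, because unconstrained splines track unstably. They also replace the Kalman filter by sampling, because clutter makes the posterior multi-modal. Both decisions are supported by experience. Neither says how many degrees of freedom the observations could support, or how much accuracy must be lost by using Gaussian filters.

### 1.2 Earlier limits on tracking

The standard lower bound is the posterior Cramér–Rao bound with an information reduction factor (Niu et al., 2001; Zhang et al., 2005). With measurement error $\sigma$ and detection probability $p$, it treats dense clutter as Gaussian noise with variance of order $\lambda\sigma^3/p^2$. The modified Riccati equation (Fortmann et al., 1985) lets the loss of information depend on the size of the validation gate. It is the nearest precursor of our equation (8), but it is an approximation for one particular filter.

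Thresholds for finding a path in noise appear in (Yuille and Coughlan, 2000; Arias-Castro et al., 2008). Tracking a diffusing point has been analysed as a planted directed polymer (Kim and Lamacraft, 2025), with exact continuum formulae on the line (Gerbino et al., 2026) and renormalisation arguments in higher dimensions (McCulloch and Nahum, 2026). These works concern a single path with particular dynamics. We know of no earlier matching bounds for a deforming curve under a general Gaussian model.

### 1.3 Clutter as measurement noise

The following heuristic guides the paper. Put a gate of half-width $\tau$ around a predicted position, add up the offsets of all the features inside it, and divide by $p$. If the gate contains the curve, the result is a nearly unbiased measurement with variance of order $\lambda\tau^3/p^2$. A Kalman filter can use it, provided that the filter's own error is small compared with $\tau$. So the error $\rho$ should be that of a Kalman filter with measurement variance $\lambda\rho^3/p^2$.

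Two things need proof. A tracker must recover when the curve leaves its gate. More importantly, the heuristic discards the fine positions of the features, which a multi-modal filter might exploit. Theorem 1 limits that gain for every Gaussian model. Theorems 2 and 3 supply trackers, and corollary 4 gives conditions under which the heuristic is correct up to constants. In one example of section 6 the optimal root-mean-square error grows as $\lambda$, where the Cramér–Rao bound gives $\lambda^{1/4}$. Proofs are in the appendices.

## 2 Curves, clutter and Kalman variances

### 2.1 Shape and motion

A curve is described by its displacements from a template along $M$ fixed normals. List the normals frame by frame, and let $x_i$ be the displacement on the $i$th. We assume that $(x_i)_{i\ge1}$ is a centred Gaussian sequence with

$$V=\sup_i \operatorname{Var}x_i<\infty .$$

This includes every linear shape-space with stable linear Gaussian dynamics. The first $n$ terms have law $\Pi$ and covariance $\Sigma_n$, which may be singular.

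### 2.2 Measurement

The feature set $\mathbf z_i$ on normal $i$ is a Poisson process of intensity $\lambda>0$ on $\mathbb R$, together, with probability $p\in(0,1]$, with a true feature at $x_i+\sigma\xi_i$. Here $\sigma>0$ and $\xi_i$ is standard normal. Clutter, detections and the $\xi_i$ are independent of each other, across normals and frames, and of the curve.

Write $\phi_v$ for the $N(0,v)$ density. By Mecke's formula, the density of $\mathbf z_i$ relative to pure clutter is

$$g_i(x_i)=1-p+\frac p\lambda\sum_{z\in\mathbf z_i}\phi_{\sigma^2}(z-x_i). \tag{1}$$

Up to the naming of constants, this is equation (13) of Isard and Blake.

A *tracker* outputs estimates $\hat x_i$, possibly randomised, using only current and earlier frames. Its error is

$$\mathcal E=\sigma^2+\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E(\hat x_i-x_i)^2 .$$

The least value $\mathcal E^*$ is attained by the mean of the exact filter.

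### 2.3 The clutter-free problem

For $\theta>0$, let $y_i=x_i+\sqrt\theta\,\zeta_i$, with $\zeta_i$ independent standard normals. Put $P_i(\theta)=\operatorname{Var}(x_i\mid y_1,\dots,y_{i-1})$ and define

$$S(\theta)=\inf_{n}\min_{i\le n}\operatorname{Var}(x_i\mid y_1,\dots,y_n),\qquad P(\theta)=\limsup_i P_i(\theta),$$

$$J(\theta)=\limsup_n\frac\theta n\log\det(I+\Sigma_n/\theta).$$

Thus $S$ is a smoothing variance and $P$ a prediction variance. The determinant equals $\prod_{i\le n}(1+P_i/\theta)$, and $u/(1+u)\le\log(1+u)\le u$, so

$$S\le J\le P\le V .$$

The function $S$ is an infimum of concave non-decreasing functions, and $0\le S(\theta)\le\theta$. It is therefore continuous on $[0,\infty)$, with $S(0)=0$.

The measurement variance associated with a gate of half-width $\tau$ is

$$\theta_\tau=(1+\lambda\tau)\,\tau^2/p^2. \tag{2}$$

Constants $c,C>0$ are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants.

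## 3 A limit on every tracker

**Theorem 1 (Lower bound)** *Suppose that $\Theta>0$ satisfies*

$$\int_0^\Theta\frac{d\theta}{(\sigma^2+S(\theta))^{3/2}}\le\frac{\lambda}{p^2}, \tag{3}$$

*and put $r^2=\sigma^2+S(\Theta)$. For every $n$, all estimates $\hat x_1,\dots,\hat x_n$ based on $\mathbf z_1,\dots,\mathbf z_n$, and every $s>0$,*

$$\sigma^2+\frac1n\sum_{i\le n}\mathbb E(\hat x_i-x_i)^2\ge\frac{r^2}{20},\qquad \frac1n\sum_{i\le n}\Pr(|\hat x_i-x_i|\le s)\le2\sqrt{\frac{s+\sigma}{r}}. \tag{4}$$

The second inequality shows that, when $r$ is large, the estimates are poor on most normals. The mean-square bound is not merely an effect of rare failures.

Dropping $S$ from (3) allows $\Theta=\lambda\sigma^3/p^2$, the Cramér–Rao scale. Keeping it can allow a far larger $\Theta$. Indeed, if $S$ grows like $\theta^\alpha$ with $\alpha>2/3$ until it reaches order $V$, the integral up to that point is bounded independently of $V$. A fixed clutter density then forces an error of order $V$.

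## 4 Tracking at a single scale

**Theorem 2 (Truncated error)** *For every $\tau\ge\sigma$ there is a tracker with*

$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E\min\{(\hat x_i-x_i)^2,\tau^2\}\le C\,J(\theta_\tau). \tag{5}$$

So the long-run fraction of normals on which the error exceeds $\tau$ is at most $CJ(\theta_\tau)/\tau^2$. The tracker propagates a multi-modal density, with a blurred and tempered score in place of (1). No claim is made about the cost of representing that density.

## 5 The Kalman cascade

When the heuristic of section 1.3 holds at all coarse scales, Gaussian filters are enough. The algorithm in figure 1 runs one filter per octave, and each filter positions the gates of the next. The coarse-to-fine idea is familiar from graduated non-convexity (Blake and Zisserman, 1987).

> **Set up.** Given $\rho>0$, let $s_k=2^k\rho/(k+1)$ and $\tau_k=50\cdot2^k\rho$. Let $k^*$ be the least positive integer with $\sigma^2+V\le s_{k^*}^2$, and put $\hat x_i^{(k^*)}=0$ for all $i$.
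>
> **Iterate** over normals $i$, and for each over $k=k^*-1,\dots,0$:
>
> 1. **Predict** $\hat x_i^{(k)}$ from $\tilde y_1^{(k)},\dots,\tilde y_{i-1}^{(k)}$, using the Kalman predictor for measurement variance $\theta_{\tau_k}$.
> 2. **Gate** the features, keeping those $z\in\mathbf z_i$ with $|z-\hat x_i^{(k+1)}|\le\tau_k$.
> 3. **Measure** $\displaystyle \tilde y_i^{(k)}=\hat x_i^{(k+1)}+\frac1p\sum_{z\text{ kept}}\big(z-\hat x_i^{(k+1)}\big)$.
>
> **Report** $\hat x_i=\hat x_i^{(0)}$.

Figure 1: **The Kalman cascade.**

**Theorem 3 (Cascade)** *Suppose that*

$$\sigma^2+P(\theta_{\tau_k})<s_k^2\qquad\text{for all }k\ge0. \tag{6}$$

*Then the cascade has error $\mathcal E\le3\rho^2$, and uses at most $C(1+\log(1+\sqrt V/\rho))$ filters.*

Combining theorems 1 and 3 gives the main result.

**Cor. 4 (Cube law)** *Let $\lambda\sigma\ge1$. Suppose that, for some $0\le\alpha<2/3$ and $K\ge1$,*

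$$\sigma^2+P(\theta')\le K(\theta'/\theta)^\alpha\big(\sigma^2+S(\theta)\big)\qquad\text{whenever }0<\theta\le\theta'. \tag{7}$$

*Let $\rho_*$ be any positive solution of*

$$\rho^2=\sigma^2+S(\lambda\rho^3/p^2). \tag{8}$$

*Then $\mathcal E^*\asymp\rho_*^2$, and a Kalman cascade attains this order. The constants depend only on $\alpha$ and $K$.*

Condition (7) involves only the clutter-free problem. Where it holds, multi-modal filtering improves on the cascade by at most a constant factor, whatever the number of degrees of freedom.

## 6 Applying the bounds to second-order dynamics

Arrange the $M\ge2$ normals around a closed curve, and index its Fourier modes by $-M/2<j\le M/2$. In the real orthonormal Fourier basis, let the coefficients be independent, stationary, critically damped oscillators:

$$X_{j,t}=2e^{-\gamma_j}X_{j,t-1}-e^{-2\gamma_j}X_{j,t-2}+h_jw_{j,t}. \tag{9}$$

The $w_{j,t}$ are independent standard normals, $0<\gamma_j\le1$, and $\gamma_j,h_j$ depend only on $|j|$.

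### 6.1 A curve confined to a shape-space

Keep the $N_X$ lowest modes, with $N_X\le M$ odd. Give them a common rate $\gamma$ and $h_j^2=b^2M/N_X$, and set the other $h_j$ to zero. Each point of the curve then has random acceleration of variance $b^2$, and $V\asymp b^2\gamma^{-3}$.

**Cor. 5 (Size of shape-space)** *Let $0<b\le\sigma$ and $\lambda\sigma\ge1$, and put*

$$\Lambda=\frac{N_X\,\lambda\sigma}{M\,p^2}\Big(\frac b\sigma\Big)^{2/3}.$$

1. *For every $\gamma$, some tracker is within $\sigma$ of the curve except on an expected long-run fraction at most $C\Lambda^{3/4}$ of the normals.*
2. *If $\Lambda\ge C$, then for any tracker the expected fraction of normals with error at most $s$ is at most $C(s+\sigma)^{1/2}V^{-1/4}$. This tends to zero as $\gamma\to0$.*

For weak damping, then, the largest number of degrees of freedom that can be tracked is of order

$$\frac{p^2M}{\lambda\sigma}\Big(\frac\sigma b\Big)^{2/3},$$

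whenever this lies between $1$ and $M$. In this family a restricted shape-space is necessary for every algorithm.

### 6.2 A freely deforming curve

Now keep all $M$ modes, with $h_j=1$ and $\gamma_j=((1+|j|)/M)^\kappa$, where $\kappa>1/3$. Short waves are restored quickly and long waves slowly. Here $V\asymp M^{3\kappa-1}$.

**Cor. 6 (No shape-space)** *Let $\lambda\sigma\ge1$. With constants depending only on $\kappa,\sigma,p$:*

1. *If $1/3<\kappa<3$, then*
$$\sqrt{\mathcal E^*}\asymp\min\big\{\lambda^{(3\kappa-1)/(3-\kappa)},\;M^{(3\kappa-1)/2}\big\},$$
*and a Kalman cascade attains this order.*
2. *If $\kappa>3$, there is a $\lambda_1$, independent of $M$, such that $\mathcal E^*\asymp V$ for all $\lambda\ge\lambda_1$.*

So for $1/3<\kappa<3$, a curve with one degree of freedom per normal can be tracked through any clutter density, with error bounded independently of $M$. For large $M$, the root-mean-square error is of order $\lambda$ when $\kappa=1$ and $\lambda^5$ when $\kappa=2$. The Cramér–Rao bound gives only $\lambda^{1/4}$ and $\lambda^{5/16}$. For $\kappa>3$ it remains bounded as $M\to\infty$, and so misses the loss of track altogether.

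## 7 Conclusions

In the Poisson model, the limits of contour tracking can be read from the Kalman variances of the same curve without clutter. The dividing line is growth as the power $2/3$ of the measurement variance. Under (7), a cascade of Kalman filters is optimal up to constants in dense clutter. In the examples with faster growth, a finite clutter density defeats every tracker.

Several questions remain. First, the borderline growth $\theta^{2/3}$, which includes $\kappa=3$, is not settled here. Nor need the bounds match for models in which $S$, $J$ and $P$ differ greatly.

Secondly, the constants are not optimised and no experiments have been run. Nothing is proved about the number of samples CONDENSATION needs in order to approach $\mathcal E^*$.

Finally, real clutter persists between frames and is correlated along edges, and real normals move with the curve. Those effects lie outside the model treated here.

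## A Derivation of the lower bound

Fix $n$, write $\Sigma=\Sigma_n$, and define the overlap

$$O(u)=\sum_{i\le n}\phi_{2\sigma^2}(u_i),\qquad u\in\mathbb R^n .$$

We bound its exponential moment under the prior, and then transfer the bound to the posterior.

### A.1 An exponential moment

The moment is the partition function of a pinning model. Such models have been analysed for particular Gaussian fields (Bolthausen and Velenik, 2001; Caravenna and Deuschel, 2008). The quadratic flow of the coupling used below is known from perturbative renormalisation (David et al., 1993; McCulloch and Nahum, 2026), and continuous interpolation of covariances is classical (Brydges and Kennedy, 1987). The point of the lemma is that, along the Kalman covariances, this flow gives an inequality for every Gaussian vector.

**Lemma 7** *Let $U\sim N(0,2\Sigma)$ and $a_0>0$. Suppose that*

$$\frac1{a(\theta)}=\frac1{a_0}-\frac19\int_0^\theta\frac{d\theta'}{(\sigma^2+S(\theta'))^{3/2}}$$

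*is positive on $[0,\Theta]$. Then*

$$\log\mathbb E\,e^{a_0O(U)}\le\frac{n\,a(\Theta)}{2\sqrt{\pi(\sigma^2+S(\Theta))}}.$$

**Proof:** The covariance of $(x_1,\dots,x_n)$ given $y_1,\dots,y_n$ is $C_\theta=\theta\Sigma(\Sigma+\theta I)^{-1}$. Set $C_0=0$. Then

$$C_\theta\preceq\Sigma,\qquad 0\preceq\dot C_\theta=\Sigma^2(\Sigma+\theta I)^{-2}\preceq I,\qquad (C_\theta)_{ii}\ge S(\theta).$$

Put $v_i=2\sigma^2+2(C_\theta)_{ii}$ and $\psi_i=\phi_{v_i}(u_i)$, and define

$$F_\theta(u)=\exp\Big(a(\theta)\sum_i\psi_i\Big),\qquad \Phi(\theta)=\mathbb E\,F_\theta(W_\theta),\qquad W_\theta\sim N\big(0,2(\Sigma-C_\theta)\big).$$

The function $F_\theta$ and its derivatives in $u$ are bounded. So $\Phi$ is continuous on $[0,\Theta]$, and Gaussian integration by parts gives, for $\theta>0$,

$$\dot\Phi=\mathbb E\Big[\Big(\partial_\theta F-\sum_{i,j}\dot C_{ij}\,\partial_i\partial_jF\Big)(W_\theta)\Big].$$

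Let primes denote derivatives in $u_i$. Since $\partial_v\phi_v=\frac12\phi_v''$,

$$\frac{\partial_\theta F}{F}=\dot a\sum_i\psi_i+a\sum_i\dot C_{ii}\psi_i'',$$

$$\sum_{i,j}\dot C_{ij}\frac{\partial_i\partial_jF}{F}=a\sum_i\dot C_{ii}\psi_i''+a^2\sum_{i,j}\dot C_{ij}\psi_i'\psi_j'.$$

The terms in $\psi_i''$ cancel. As $\dot C\preceq I$,

$$\dot\Phi\ge\mathbb E\Big[F\sum_i\big(\dot a\,\psi_i-a^2\psi_i'^{\,2}\big)\Big].$$

Now use $te^{-t/2}\le2/e$, together with $v_i\ge2(\sigma^2+S)$ and $2e\sqrt\pi>9$:

$$\frac{\psi_i'^{\,2}}{\psi_i}=\frac{(u_i^2/v_i)\,e^{-u_i^2/2v_i}}{\sqrt{2\pi}\,v_i^{3/2}}\le\frac{1}{2e\sqrt\pi\,(\sigma^2+S)^{3/2}}\le\frac{\dot a}{a^2}.$$

Hence $\dot\Phi\ge0$, and $\mathbb E\,e^{a_0O(U)}=\Phi(0)\le\Phi(\Theta)\le F_\Theta(0)$. This is at most the stated bound. ∎

### A.2 Proof of theorem 1

The transfer is a second-moment argument of Franz–Parisi type; compare (Bandeira et al., 2022). Put $\varepsilon=p^2/\lambda$, $L(x)=\prod_i g_i(x_i)$ and $\bar L=\int L\,d\Pi$. The data have density $\bar L$ relative to pure clutter. So $\mathbb E[1/\bar L]\le1$, and $\mathbb E\log\bar L\ge0$. From (1), for a fixed real $u$,

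$$\mathbb E[g_i(u)\mid x]=1+\varepsilon\,\phi_{2\sigma^2}(x_i-u). \tag{10}$$

Let $x'$ be drawn from the posterior, independently of $x$ given the data, and put

$$R=\int L(u)\,e^{2\varepsilon O(x-u)}\,\Pi(du).$$

Two applications of Jensen's inequality, followed by (10) and $1+t\le e^t$, give

$$2\varepsilon\,\mathbb E\,O(x-x')\le\mathbb E\log(R/\bar L)\le\log\mathbb ER\le\log\mathbb E\,e^{3\varepsilon O(U)}.$$

The logarithms are integrable, because $\bar L\le R$ and both $R$ and $1/\bar L$ have finite mean.

Apply lemma 7 with $a_0=3\varepsilon$. By (3), $1/a\ge2/(9\varepsilon)$ on $[0,\Theta]$. Therefore

$$\frac1n\,\mathbb E\,O(x-x')\le\frac{9}{8\sqrt\pi\,r}\le\frac{0.64}{r}. \tag{11}$$

Let $\xi_i'$ be fresh standard normals, and let $f_i$ be the posterior density of $x_i+\sigma\xi_i'$. The left side of (11) equals $\frac1n\sum_i\mathbb E\int f_i^2$. An interval of length $2t$ has mass at most $(2t\int f_i^2)^{1/2}$ under $f_i$, by Cauchy–Schwarz. So, by concavity of the square root,

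$$\frac1n\sum_i\Pr\big(|\hat x_i-x_i-\sigma\xi_i'|\le t\big)\le\sqrt{1.28\,t/r}. \tag{12}$$

Let $m^2=\sigma^2+\frac1n\sum_i\mathbb E(\hat x_i-x_i)^2$, which we may assume finite. At $t=\sqrt5\,m$, Chebyshev's inequality makes the left side of (12) at least $4/5$. This gives $m^2\ge r^2/20$. Taking instead $t=s+\sigma$, and using $\Pr(|\xi_i'|\le1)>0.68$, gives the second inequality in (4). ∎

## B Derivation of the single-scale bound

This is the information-complexity argument for tempered posteriors (Zhang, 2006), applied to a blurred score. Here and in appendix C we use $e^t\le1+t+t^2$ for $|t|\le1$, and Campbell's formula for the clutter:

$$\log\mathbb E\exp\sum_z f(z)=\lambda\int(e^{f}-1).$$

Write $\theta=\theta_\tau$ and $q(\delta)=\min\{\delta^2/\tau^2,1\}$. Define

$$G(u)=e^{-u^2/2\tau^2},\qquad \beta=\frac{p}{56(1+\lambda\tau)},\qquad \ell_i(u)=\beta\sum_{z\in\mathbf z_i}G(z-u).$$

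**Lemma 8** *For a real $u$, and $\delta=u-x_i$,*

$$\mathbb E\big[e^{\ell_i(u)-\ell_i(x_i)}\mid x\big]\le1-\frac{p\beta}{28}\,q(\delta),\qquad \mathbb E\big[\ell_i(x_i)-\ell_i(u)\mid x\big]\le\frac{p\beta\,\delta^2}{2\tau^2}.$$

**Proof:** Let $\Delta(z)=G(z-u)-G(z-x_i)$. Then $\int\Delta=0$ and $\Delta^2\le q(\delta)$, and

$$\int\Delta^2=2\sqrt\pi\,\tau\big(1-e^{-\delta^2/4\tau^2}\big)\le4\tau\,q(\delta).$$

For the true feature,

$$-\mathbb E\big[\Delta(x_i+\sigma\xi_i)\mid x\big]=\frac{\tau}{\sqrt{\tau^2+\sigma^2}}\Big(1-e^{-\delta^2/2(\tau^2+\sigma^2)}\Big).$$

Since $\sigma\le\tau$, this lies between $q(\delta)/7$ and $\delta^2/2\tau^2$. The upper estimate gives the second claim. The lower one gives

$$\log\mathbb E\big[e^{\ell_i(u)-\ell_i(x_i)}\mid x\big]\le\big(4\lambda\tau\beta^2+p\beta^2-p\beta/7\big)\,q(\delta)\le-\frac{p\beta}{14}\,q(\delta).$$

The first claim follows from $e^{-t}\le1-t/2$ on $[0,1]$. ∎

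**Proof of theorem 2:** Let $\Pi_i(du)\propto\exp\big(\sum_{j<i}\ell_j(u_j)\big)\Pi(du)$, and let $\hat x_i$ be the $i$th coordinate of a draw from $\Pi_i$. This rule does not depend on $n\ge i$. Put

$$R_i=\int e^{\ell_i(u_i)-\ell_i(x_i)}\,\Pi_i(du).$$

Given $x$, the features $\mathbf z_i$ are independent of $\Pi_i$. So lemma 8 and $-\log R_i\ge1-R_i$ give

$$\frac{p\beta}{28}\sum_{i\le n}\mathbb E\,q(\hat x_i-x_i)\le-\mathbb E\log\prod_{i\le n}R_i. \tag{13}$$

The product telescopes to $\int\exp\big(\sum_i[\ell_i(u_i)-\ell_i(x_i)]\big)\Pi(du)$. By Jensen's inequality, for any law $\nu$,

$$-\log\prod_iR_i\le \mathrm{KL}(\nu\,\|\,\Pi)+\int\sum_i\big[\ell_i(x_i)-\ell_i(u_i)\big]\,\nu(du).$$

Take for $\nu$ the Gaussian posterior given auxiliary measurements $y_1,\dots,y_n$ of variance $\theta$, independent of the features given $x$. Write $J_n=\frac\theta n\log\det(I+\Sigma_n/\theta)$. Then $\mathbb E\,\mathrm{KL}(\nu\|\Pi)=nJ_n/2\theta$, and

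$$\mathbb E\int|u-x|^2\,\nu(du)=2\operatorname{tr}C_\theta\le2nJ_n .$$

By lemma 8, the right side of (13) is at most $nJ_n(1/2\theta+p\beta/\tau^2)$. Since $p\beta=\tau^2/56\theta$, we obtain (5) with $C=812$. ∎

## C Correctness of the cascade

For a random sequence write $\|w\|^2=\limsup_n\frac1n\sum_{i\le n}\mathbb Ew_i^2$. This is a seminorm. All the variables below have finite second moments, so finitely many initial terms can be ignored. Let $\mathcal F_i$ be generated by the whole curve and $\mathbf z_1,\dots,\mathbf z_i$.

### C.1 One level

Fix $k<k^*$, and write $\tau=\tau_k$, $\theta=\theta_\tau$ and $P_i=P_i(\theta)$. By (6), for all large $i$,

$$\sigma^2+P_i\le s_k^2\le\theta. \tag{14}$$

The predictor has the form $\hat x_i^{(k)}=\sum_{j<i}H_{ij}\tilde y_j^{(k)}$, with deterministic weights satisfying

$$P_i=\operatorname{Var}\Big(x_i-\sum_{j<i}H_{ij}x_j\Big)+\theta\sum_{j<i}H_{ij}^2. \tag{15}$$

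Decompose the measurement as

$$\tilde y_i^{(k)}=x_i+d_i+\eta_i,\qquad d_i=\mathbb E\big[\tilde y_i^{(k)}\mid\mathcal F_{i-1}\big]-x_i .$$

Then $x_i-\hat x_i^{(k)}=u_i^{(k)}+v_i^{(k)}$, where

$$u_i^{(k)}=x_i-\sum_{j<i}H_{ij}(x_j+\eta_j),\qquad v^{(k)}=-Hd .$$

At the top level, set $u^{(k^*)}=x$ and $v^{(k^*)}=0$.

**Lemma 9** *For $k\le k^*$ and all large $i$,*

$$\mathbb E\big(u_i^{(k)}\big)^2\le s_k^2,\qquad \mathbb E\exp\big(|u_i^{(k)}+\sigma\xi_i|/s_k\big)\le2e .$$

**Proof:** For $k=k^*$ the variables are Gaussian, and the claim follows from $\sigma^2+V\le s_{k^*}^2$.

Otherwise, condition on $\mathcal F_{j-1}$, which fixes the gate on normal $j$. The clutter contributes to $\tilde y_j^{(k)}$ a centred compound Poisson variable, with jumps bounded by $\tau/p$ and variance $2\lambda\tau^3/3p^2$. The true feature contributes an independent term bounded by $\tau/p$, with second moment at most $\tau^2/p$. Hence

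$$\mathbb E[\eta_j^2\mid\mathcal F_{j-1}]\le\theta,\qquad \mathbb E[e^{t\eta_j}\mid\mathcal F_{j-1}]\le e^{t^2\theta}\quad\text{for }|t|\le p/\tau .$$

These bounds hold wherever the gate lies. The $\eta_j$ are martingale differences given $x$, so (15) gives $\mathbb E(u_i^{(k)})^2\le P_i\le s_k^2$.

By (14) and (15), $|H_{ij}|/s_k\le\theta^{-1/2}\le p/\tau$. Condition successively on $\mathcal F_{i-1},\dots,\mathcal F_0$, and then integrate over the Gaussian curve. This yields

$$\mathbb E\exp\big(\pm(u_i^{(k)}+\sigma\xi_i)/s_k\big)\le\exp\big((\sigma^2+P_i)/s_k^2\big)\le e .$$

Adding the two signs proves the lemma. ∎

**Lemma 10** *For $k<k^*$, $\|v^{(k)}\|\le\frac52\|d\|$.*

**Proof:** This is an energy bound for the Kalman predictor; compare (Hassibi and Kailath, 2001). The clutter-free innovations are orthogonal, so

$$(I-H)(\Sigma_n+\theta I)(I-H)^T=D,\qquad D=\operatorname{diag}(P_i+\theta).$$

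Thus $\sqrt\theta\,D^{-1/2}(I-H)$ has operator norm at most one, for every $n$. By (14), $\|(I-H)d\|\le\sqrt2\,\|d\|$. Therefore $\|Hd\|\le(1+\sqrt2)\|d\|$. ∎

### C.2 Proof of theorem 3

At level $k<k^*$, the offset of the true feature from the centre of the gate is

$$w_i=W_i+v_i^{(k+1)},\qquad W_i=u_i^{(k+1)}+\sigma\xi_i .$$

The clutter offsets have mean zero, so

$$d_i=-\mathbb E\big[w_i\,\mathbf 1\{|w_i|>\tau_k\}\mid\mathcal F_{i-1}\big].$$

Pointwise,

$$|w_i|\,\mathbf 1\{|w_i|>\tau_k\}\le2|W_i|\,\mathbf 1\{|W_i|>\tau_k/2\}+2\big|v_i^{(k+1)}\big| .$$

Put $t_k=\|W\,\mathbf 1\{|W|>\tau_k/2\}\|$. Conditional Jensen and lemma 10 give

$$\|v^{(k)}\|\le5\big(t_k+\|v^{(k+1)}\|\big). \tag{16}$$

Lemma 9 and $y^2e^{-y/2}\le16/e^2$ for $y\ge0$ imply, for large $i$ and any $T>0$,

$$\mathbb E\big[W_i^2\,\mathbf 1\{|W_i|>T\}\big]\le12\,s_{k+1}^2\,e^{-T/2s_{k+1}} .$$

For $T=\tau_k/2$ we have $T/s_{k+1}=12.5(k+2)$. Since $e^{3.125}>20$,

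$$t_k\le4\cdot2^{k+1}\rho\cdot20^{-(k+2)} .$$

Iterating (16) from $v^{(k^*)}=0$ gives

$$\|v^{(0)}\|\le\sum_{k\ge0}5^{k+1}t_k\le\rho/5 .$$

Also $\|u^{(0)}\|\le\rho$ by lemma 9, and $\sigma<\rho$ by (6). Hence $\mathcal E\le\rho^2+(6\rho/5)^2\le3\rho^2$. The bound on the number $k^*$ of filters follows from its definition and $\sigma<\rho$. ∎

### C.3 Proof of corollary 4

Equation (8) has a solution, because $S$ is continuous and bounded, and every positive solution has $\rho_*\ge\sigma$. Put $\theta_*=\lambda\rho_*^3/p^2$.

For the lower bound, (7) and $P\ge S$ give

$$\sigma^2+S(\theta)\ge K^{-1}(\theta/\theta_*)^\alpha\rho_*^2\qquad(\theta\le\theta_*).$$

For $\Theta=\delta\theta_*$ with $\delta\le1$, the integral in (3) is therefore at most

$$\frac{\lambda}{p^2}\cdot\frac{K^{3/2}\,\delta^{1-3\alpha/2}}{1-3\alpha/2}.$$

So (3) holds for some $\delta=\delta(\alpha,K)$, and theorem 1 gives $\mathcal E^*\ge\delta^\alpha\rho_*^2/(20K)$.

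For the upper bound, run the cascade with $\rho=A\rho_*$, where $A\ge1$. Since $\lambda\tau_k\ge1$,

$$\theta_*\le\theta_{\tau_k}\le2(50\cdot2^kA)^3\theta_* .$$

By (7),

$$\sigma^2+P(\theta_{\tau_k})\le2K(50\cdot2^kA)^{3\alpha}\rho_*^2 .$$

As $3\alpha<2$, this is less than $4^kA^2\rho_*^2/(k+1)^2$ for every $k$, once $A=A(\alpha,K)$ is large enough. Theorem 3 then applies. ∎

## D Kalman variances for damped oscillators

Mode $j$ of (9) has spectral density

$$f_j(\omega)=h_j^2\,|1-e^{-\gamma_j+\mathrm i\omega}|^{-4}\asymp h_j^2(\gamma_j+|\omega|)^{-4},\qquad|\omega|\le\pi .$$

Write $\langle\cdot\rangle$ for the average over $\omega$, and put $I_j=\langle\log(1+f_j/\theta)\rangle$. We use three classical formulae (Grenander and Szegő, 1958). For a stationary Gaussian sequence with spectral density $f_j$, observed in white noise of variance $\theta$:

- the two-sided smoothing variance is $\langle\theta f_j/(\theta+f_j)\rangle$;
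- the limit of $T^{-1}\log\det(I+\Gamma_T/\theta)$ is $I_j$, where $\Gamma_T$ is the covariance of $T$ consecutive terms;
- the prediction variance from the infinite past is $\theta(e^{I_j}-1)$.

All the normals are equivalent under rotation, and extra observations cannot increase a conditional variance. Hence

$$S\ge\frac1M\sum_j\Big\langle\frac{\theta f_j}{\theta+f_j}\Big\rangle,\qquad J=\frac\theta M\sum_jI_j,\qquad P\le\frac\theta M\sum_j(e^{I_j}-1). \tag{17}$$

Also $V=\frac1M\sum_j\langle f_j\rangle\asymp\frac1M\sum_jh_j^2\gamma_j^{-3}$.

For a mode with $h_j>0$, let $\nu=(h_j^2/\theta)^{1/4}$. Treating the cases $\gamma_j\ge\nu$ and $\gamma_j<\nu$ separately gives

$$\theta I_j\le C\theta\int_{\gamma_j}^\infty\log(1+\nu^4/\omega^4)\,d\omega\le Ch_j^2(\gamma_j+\nu)^{-3}. \tag{18}$$

When $\nu\le1$ we also have

$$\Big\langle\frac{\theta f_j}{\theta+f_j}\Big\rangle\asymp h_j^2\int_0^\pi\frac{d\omega}{(\gamma_j+\omega)^4+\nu^4}\asymp h_j^2(\gamma_j+\nu)^{-3}. \tag{19}$$

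### D.1 Proof of corollary 5

Put $\theta_1=(M/N_X)\,b^2(\sigma/b)^{8/3}$. Then

$$b^2\nu^{-3}=\sigma^2(\theta/\theta_1)^{3/4},\qquad \lambda\sigma^3/p^2=\Lambda\theta_1 .$$

Since $\lambda\sigma\ge1$, we have $\theta_\sigma\le2\Lambda\theta_1$. So (17) and (18) give $J(\theta_\sigma)\le C\sigma^2\Lambda^{3/4}$. Part 1 is theorem 2 with $\tau=\sigma$.

For part 2 we may assume $\gamma\le(b/\sigma)^{2/3}$, since otherwise $V\le C\sigma^2$ and the claim is trivial. Let $\Theta\ge\theta_1$ be the value of $\theta$ at which $\nu=\gamma$. On $[\theta_1,\Theta]$ we have $\gamma\le\nu\le1$, so (17) and (19) give $S(\theta)\ge c\sigma^2(\theta/\theta_1)^{3/4}$. Thus

$$\int_0^\Theta\frac{d\theta}{(\sigma^2+S)^{3/2}}\le\frac{\theta_1}{\sigma^3}\Big(1+C\int_1^\infty t^{-9/8}\,dt\Big)\le\frac{C}{\Lambda}\cdot\frac{\lambda}{p^2}.$$

For large $\Lambda$, theorem 1 applies with $r^2\ge cb^2\gamma^{-3}\asymp V$. ∎

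### D.2 Proof of corollary 6

Constants may now depend on $\kappa,\sigma,p$. For $\theta\ge1$ we have $\nu=\theta^{-1/4}\le1$, and (18) gives $I_j\le C\nu\le C$. So (17)–(19) yield

$$S(\theta)\asymp P(\theta)\asymp\frac1M\sum_j(\gamma_j+\nu)^{-3}.$$

If $\nu\ge M^{-\kappa}$, then about $M\nu^{1/\kappa}$ modes have $\gamma_j\le\nu$. Since $3\kappa>1$, the remaining modes contribute no more in order than these do, and the average is of order $\nu^{1/\kappa-3}$. If $\nu<M^{-\kappa}$, the average is of order $M^{3\kappa-1}\asymp V$.

Both $S$ and $P$ are non-decreasing, and $V\ge1$. So for all $\theta>0$,

$$\sigma^2+S(\theta)\asymp\sigma^2+P(\theta)\asymp1+\min\{\theta^\alpha,V\},\qquad \alpha=\frac{3\kappa-1}{4\kappa}.$$

If $\kappa<3$, then $\alpha<2/3$ and (7) holds. Equation (8) gives $\rho_*^2\asymp\min\{(\lambda\rho_*^3)^\alpha,V\}$, that is,

$$\rho_*^2\asymp\min\{\lambda^{2\alpha/(2-3\alpha)},V\}.$$

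Since $\alpha/(2-3\alpha)=(3\kappa-1)/(3-\kappa)$, part 1 follows from corollary 4.

If $\kappa>3$, then $\alpha>2/3$. For $\Theta=V^{1/\alpha}$, the integral in (3) is at most $C\int_0^\infty(1+\theta^\alpha)^{-3/2}d\theta$, which is finite and independent of $M$. So theorem 1 gives $\mathcal E^*\ge cV$ for all $\lambda$ above some $\lambda_1$. The estimate $\hat x_i=0$ gives $\mathcal E^*\le\sigma^2+V\le CV$. ∎
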